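\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{\textbf{Minimax rates for a small noise SPDE in two space dimensions from quantized observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear parabolic stochastic partial differential equation (SPDE) in two space dimensions with dispersion parameter $\epsilon$, damping parameter $\alpha\in(0,3)$ and an unknown initial value. It is observed at $N$ times and $m\asymp N$ sites away from the boundary. Each value is recorded only through its position relative to thresholds chosen in advance, with $q$ thresholds per value on average. We prove that, in the minimax sense, no thresholds and no estimator recover any of the four coefficients at a rate faster than
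\[
\RR=\sqrt{mN}\land(1\lor qmN\epsilon)^{2/(4+\alpha)}.
\]
If $\epsilon\to0$ no faster than a power of $\RR^{-1}$, we attain the rate $\RR$ for the diffusive and advective parameters and the rate $\RR\land\epsilon^{-1}$ for the reaction parameter. The latter is also optimal when $\epsilon^2\log N$ is bounded. For $\alpha<2$ it suffices to use $q$ randomly shifted thresholds at every point, even if $q=1$. For $\alpha<1$ we prove a further lower bound for thresholds that are constant in time, as in ordinary rounding. The main tool is a dimension-free bound for the Fisher information in the cells of a hyperplane arrangement.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Fisher information, high frequency spatio-temporal data, minimax lower bound, quantization, small noise, stochastic partial differential equations.
\end{abstract}

\section{Introduction}

Parabolic stochastic partial differential equations (SPDEs) describe quantities, such as temperatures and concentrations, that diffuse, drift and react under random forcing. Instruments report these quantities with finitely many digits. This matters when the forcing is weak, since the random part of the field may then be smaller than the last recorded digit.

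We consider the equation
\begin{equation}\label{spde}
\dd X_t(y,z)=\bigl\{\theta_2(\partial_y^2+\partial_z^2)+\theta_1\partial_y+\eta_1\partial_z+\theta_0\bigr\}X_t(y,z)\,\dd t+\epsilon\,\dd W_t^Q(y,z)
\end{equation}
for $t\in[0,1]$ and $(y,z)\in D=(0,1)^2$, with zero boundary values. The coefficients $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$ and the deterministic initial value $X_0\ne0$ are unknown. The dispersion parameter $\epsilon\in(0,1)$ and the damping parameter $\alpha\in(0,3)$ of the $Q$-Wiener process are known.

For estimation from exact discrete observations of parabolic SPDEs, see Bibinger and Trabs \cite{BT}, Hildebrandt and Trabs \cite{HT} and Bibinger and Bossert \cite{BB}. Small noise models are treated by Kaino and Uchida \cite{KU} and Tonaki et al.\ \cite{TKUa,TKU,TKUc}. Pasemann and Rei\ss\ \cite{PR} give information bounds for stochastic evolution equations observed with additive Gaussian errors. For one-dimensional diffusions, round-off errors were studied by Delattre and Jacod \cite{DJ} and Rosenbaum \cite{Ro}. The result closest to ours is due to Bibinger et al.\ \cite{BJR}, who found the optimal rate $n^{1/3}$ for the volatility of a scalar process observed $n$ times with one-sided errors. We know of no minimax results for SPDEs with quantized data.

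Tonaki et al.\ \cite{TKU} estimate $\theta_1$, $\eta_1$ and $\theta_2$ in \eqref{spde} from triple increments at $N$ times and $m\asymp N$ interior sites. Their rate is $\sqrt{mN}$ when $\alpha<2$ and a balance condition holds. They then obtain the rate $\epsilon^{-1}$ for $\theta_0$, and they stress that this step depends on an accurate estimate of $\theta_2$. The triple increments have size $\epsilon N^{-\alpha/2}$, whereas the field has size one. Their method therefore asks for more digits as the noise becomes smaller.

Our aim is to determine how far the precision of the data can be reduced, whatever method is used. Suppose that each value is compared with $q$ thresholds on average, and that the thresholds are chosen before the data are seen. We show that no coefficient can be estimated at a rate faster than
\begin{equation}\label{rate}
\RR=\sqrt{mN}\land(1\lor qmN\epsilon)^{2/(4+\alpha)}
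\end{equation}
uniformly over the parameter class of Section \ref{sec2}. When $\epsilon\to0$ and $\epsilon\ge\RR^{-A}$ for some $A>0$, we attain $\RR$ for $\theta_1,\eta_1,\theta_2$ and $\RR\land\epsilon^{-1}$ for $\theta_0$. The bounds match without logarithmic factors. For the interior grid of \cite{TKU} and $\epsilon\to0$, they have three consequences.
\begin{enumerate}
\item[(a)] The rate $\sqrt{mN}$ requires $q\gtrsim\epsilon^{-1}N^{\alpha/2}$. This many thresholds suffice if $\epsilon$ is bounded below by a power of $N^{-1}$.
\item[(b)] The rate $\epsilon^{-1}$ for $\theta_0$ is attainable if and only if $\epsilon N\gtrsim1$ and $qmN\epsilon^{3+\alpha/2}\gtrsim1$. In particular, for $\alpha<2$, one bit per observation is enough if and only if $\epsilon\gtrsim(mN)^{-2/(6+\alpha)}$.
\item[(c)] Too little noise is harmful. If $qmN\epsilon$ stays bounded, none of the four coefficients has a uniformly consistent estimator.
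\end{enumerate}

The likelihood of the data is the probability of a high-dimensional box under a strongly dependent Gaussian law. We bound its Fisher information by a general inequality, Proposition \ref{prop1}. Its proof writes the score as the conditional expectation of a Gaussian divergence, as in Gobet \cite{Go}, and builds the vector field from the Hessian of the logarithmic barrier of the box. Bounds in terms of the number of bits alone, such as those of Barnes et al.\ \cite{BHO} for independent samples, do not see the dependence that produces the exponent in \eqref{rate}. The estimators combine subtractive dither \cite{GS} and pre-averaging \cite{JLMPV} with an unbiased recentring step that reduces the variance of the quantization error. That bounded errors allow better accuracy than averaging is known in linear models, see Rangan and Goyal \cite{RG}.

Section \ref{sec2} states the lower bounds and constructs the estimators. Section \ref{sec3} works out an example, and Section \ref{sec4} contains the proofs.

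\section{Main results}\label{sec2}

\subsection{Setting and notation}

The model and the grid are those of \cite{TKU}.
\begin{enumerate}
\item \textit{Eigenpairs.} Put $\kappa=\theta_1/\theta_2$ and $\eta=\eta_1/\theta_2$. For $l=(l_1,l_2)\in\mathbb N^2$, let
\[
e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2},\qquad
\lambda_l=\theta_2\Bigl(\pi^2|l|^2+\frac{\kappa^2+\eta^2}4\Bigr)-\theta_0 .
\]
The $e_l$ form an orthonormal basis for $\langle f,g\rangle=\int_Dfg\,\ee^{\kappa y+\eta z}\,\dd y\,\dd z$.

\item \textit{Noise and solution.} Let $\mu_l=\pi^2|l|^2+\mu_0$ and $W^Q_t=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l$ with independent Brownian motions $w_l$. Write $x=(y,z)$, $p=(t,x)$ and $X(p)=X_t(x)$. The mild solution is $X=u+\epsilon Z$, where
\[
u(p)=\sum_l\ee^{-\lambda_lt}\langle X_0,e_l\rangle e_l(x),\qquad
Z(p)=\sum_l\mu_l^{-\alpha/2}\zeta_l(t)e_l(x),
\]
and $\zeta_l(t)=\int_0^t\ee^{-\lambda_l(t-s)}\,\dd w_l(s)$.

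\item \textit{Parameter class.} Let $\Theta\subset\mathbb R^3\times(0,\infty)$ be compact and convex with nonempty interior, and suppose that $\lambda_{1,1}>0$ on $\Theta$. Fix $C_0\ge2$. The class $\mathcal P$ consists of all $(\theta,\mu_0,X_0)$ such that $\theta\in\Theta$, $\mu_0$ lies in a fixed compact subset of $(-2\pi^2,\infty)$, and
\[
\langle X_0,X_0\rangle\le C_0^2,\qquad\max_{|l|\le C_0}|\langle X_0,e_l\rangle|\ge C_0^{-1}.
\]
The last inequality is a uniform version of the condition $X_0\neq0$ in \cite{TKU}. No smoothness of $X_0$ is required.

\item \textit{Observation points.} Fix $b\in(0,1/2)$. Let $\Delta=1/N$, $\delta=(1-2b)/m_1$ and $m=m_1^2$, where $N\ge2$ and $C_0^{-1}\le m/N\le C_0$. Set
\[
P=\{(i\Delta,\,b+j\delta,\,b+k\delta):1\le i\le N,\ 0\le j,k\le m_1\},\qquad n=\#P\asymp mN .
\]

\item \textit{Quantizers.} A quantizer is a family $(\mathcal T_p)_{p\in P}$ of finite sets of real thresholds. It may be random, but it is independent of $W^Q$ and its law does not depend on $(\theta,\mu_0,X_0)$. The data are the thresholds and the bits
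\[
\mathbf 1\{X(p)\ge\tau\},\qquad p\in P,\ \tau\in\mathcal T_p .
\]
For $q\in\mathbb N$, let $\mathfrak Q_q$ be the set of quantizers with $\sum_p\#\mathcal T_p\le qn$. Rounding every value to one of $q+1$ levels is an example. Both $q$ and $\epsilon$ may depend on $N$.
\end{enumerate}

\subsection{Lower bound for arbitrary thresholds}

Our first result needs no relation between $N$, $q$ and $\epsilon$.

\begin{thm}\label{th1}
Let $\alpha\in(0,3)$. There is a constant $c_*>0$, independent of $N$, $m$, $q$ and $\epsilon$, such that the following holds for every quantizer in $\mathfrak Q_q$.
\begin{enumerate}
\item[(1)] If $\vartheta$ is any one of $\theta_0,\theta_1,\eta_1,\theta_2$, then every estimator $\widehat\vartheta$ satisfies
\[
\sup_{\mathcal P}\PP\bigl(|\widehat\vartheta-\vartheta|\ge c_*\RR^{-1}\bigr)\ge\frac14 .
\]
\item[(2)] Every estimator $\widehat\theta_0$ satisfies
\[
\sup_{\mathcal P}\PP\bigl(|\widehat\theta_0-\theta_0|\ge c_*(\epsilon^{-2}+\log N)^{-1/2}\bigr)\ge\frac14 .
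\]
\end{enumerate}
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)] The proof uses only the initial values $X_0=c\,e_{1,1}$ with $c\in[1,2]$. They satisfy the assumptions on $X_0$ in \cite{TKU}, whose simulations also start from a multiple of $e_{1,1}$. The bounds remain true if $X_0$ and $\mu_0$ are disclosed after the thresholds have been chosen.
\item[(ii)] Part (1) holds for any $n$ points of $(0,1]\times[b,1-b]^2$, with $n$ in place of $mN$.
\item[(iii)] Part (2) is unrelated to quantization and is included for completeness. The logarithm appears because dimension two is critical for the reaction parameter, see Huebner and Rozovskii \cite{HR}.
\end{enumerate}
\end{rmk}

\subsection{Estimation of the coefficient parameters}\label{sec2-3}

In this subsection we impose the following condition.
\begin{description}
\item[{[B]}] As $N\to\infty$, we have $\epsilon\to0$ and $\epsilon\ge\RR^{-A}$ for a fixed $A>0$.
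\end{description}
Only times in $[1/2,1]$ will be used. Fix an integer $K\ge2A+6$ and a number $H$ such that $|u|\le H-1$ on $[1/2,1]\times D$ throughout $\mathcal P$. Let $R=2^J$ be the largest power of two with $R\le c_0(\RR^{1/2}\land\delta^{-1})$, where $c_0>0$ is a small constant depending on $K$ and $b$. Then $R^2\asymp\RR\to\infty$.

To place $q'$ dithered thresholds at a point $p$, put $h=2H/q'$ and
\[
\mathcal T_p=\{-H+h(k-U_p):k=1,\dots,q'\},
\]
where the $U_p$ are independent and uniform on $[0,1)$. The recorded value is
\[
Y(p)=-H+h\bigl(\#\{\tau\in\mathcal T_p:\tau\le X(p)\}-U_p+\tfrac12\bigr).
\]
We describe two schemes. Each produces values $\widetilde X(p)$ on a subgrid with spatial mesh $\bar\delta$ and time step $\bar\Delta\asymp\bar\delta^2$.

\medskip
\noindent\textit{Scheme I: $q$ thresholds at every point.} Take $q'=q$. Given a pilot value $a$ for $X(p)$, define the recentred observation
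\begin{equation}\label{recentre}
Y(p;a)=a+h\Bigl\lfloor\frac{Y(p)-a}h+\frac12\Bigr\rfloor .
\end{equation}
We shall see that it is unbiased for $X(p)$, with variance at most $h|X(p)-a|$, if $a$ is computed from other points.

The pilots use local polynomial smoothers. Consider a grid of spacing $d$ in an interval $\mathcal I$ and a bandwidth $w\in[d/c_0,1]$. To smooth at $s\in\mathcal I$, fit a polynomial of degree $K-1$ by least squares on a subinterval of length $w|\mathcal I|$ containing $s$, and evaluate it at $s$.

For $1\le r\le J$, let $P_r$ consist of the points of $P$ with $t\ge1/2$ and $j\equiv k\equiv2^{r-1}\pmod{2^r}$. These sets are disjoint. Put $R_r=2^{J-r}$, and define, on functions on $P_r$,
\begin{equation}\label{smoother}
\mathcal S_r=\sum_{k=0}^{J-r}T_k(S_k-S_{k-1}).
\end{equation}
Here $S_{-1}=0$, and $S_k$ smooths in $y$ and in $z$ on $[b,1-b]$ with bandwidth $2^{-k}$. The operator $T_k$ smooths in $t$ on $[1/2,1]$ with bandwidth $\omega_k=R_r^{-2}(2^k/R_r)^\alpha$, and is the identity if $\omega_k<\Delta/c_0$. Start from $\widehat a_{J+1}=0$ and set
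\[
\widehat a_r=\mathcal S_r\bigl[\,Y(p;\widehat a_{r+1}(p)),\ p\in P_r\bigr],\qquad r=J,J-1,\dots,2 .
\]
Finally, let $\widetilde X(p)=Y(p;\widehat a_2(p))$ for $p\in P_1$. Thus $\bar\delta=2\delta$ and $\bar\Delta=\Delta$.

\medskip
\noindent\textit{Scheme II: all thresholds on a thinned grid.} Let $k=\lceil(R\delta)^{-1}\rceil$. Take the subgrid with $\bar\delta=k\delta$, $\bar\Delta=k^2\Delta$ and $t\ge1/2$. It has $\bar n\asymp R^4$ points. Place $q'=\lfloor qn/\bar n\rfloor$ dithered thresholds at each of them and none elsewhere, and let $\widetilde X=Y$.

\medskip
The estimators are the same for both schemes. Let $L$ be the smallest even integer with $L\bar\delta\ge R^{-1}$, and put $\rho=L\bar\delta\asymp R^{-1}$. Define weights $\psi_j$ by
\[
\Psi(\omega)=\sum_j\psi_j\ee^{\ii j\bar\delta\omega}=\bigl(2\sin(\rho\omega/2)\bigr)^{2K}\Bigl(\frac{\sin(\rho\omega/2)}{L\sin(\bar\delta\omega/2)}\Bigr)^2,
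\]
and let $\mathcal Df(y,z)=\sum_{j,k}\psi_j\psi_kf(y+j\bar\delta,z+k\bar\delta)$. In each variable, $\mathcal D$ is a triangular average followed by a difference of order $2K$ at lag $\rho$. Hence $\psi_j=\OO(1/L)$, and $\psi_j=0$ for $|j|>(K+1)L$.

Divide the times of the subgrid into consecutive blocks $B_1,\dots,B_{I+1}$ of $L^2$ times each, discarding any remainder. Then $I\asymp\rho^{-2}$. Define
\[
\mathcal D_if(x)=\frac1{L^2}\sum_{t\in B_i}\mathcal Df(t,x),\qquad
\mathcal V(\chi)=\frac{\bar\delta^2}{\epsilon^2\rho^{2\alpha}I}\sum_{i=1}^I\sum_x\chi(x)\,\mathcal D_i\widetilde X(x)\,\mathcal D_{i+1}\widetilde X(x),
\]
where $x$ runs over the sites of the subgrid, and
\[
\phi(\theta_2)=\frac{1}{2\theta_2\rho^{2\alpha}}\sum_l\frac{\Psi(\pi l_1)^2\Psi(\pi l_2)^2}{(\pi|l|)^{2+2\alpha}}\cdot\frac1{L^4}\sum_{t\in B_1}\sum_{t'\in B_2}\ee^{-\theta_2\pi^2|l|^2(t'-t)} .
\]
Fix a nonzero function $f_0\ge0$ in $C_c^\infty((b,1/2))$. With $b'=1/2-b$, put
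\[
\chi_0(y,z)=f_0(y)f_0(z),\quad\chi_1(y,z)=f_0(y-b')f_0(z),\quad\chi_2(y,z)=f_0(y)f_0(z-b').
\]
The estimators of the diffusive and advective parameters are
\begin{gather*}
\widehat\kappa=\frac1{b'}\log\frac{\mathcal V(\chi_0)}{\mathcal V(\chi_1)},\qquad
\widehat\eta=\frac1{b'}\log\frac{\mathcal V(\chi_0)}{\mathcal V(\chi_2)},\\
\widehat\theta_2=\underset{\theta_2}{\operatorname{argmin}}\Bigl|\mathcal V(\chi_0)-\phi(\theta_2)\int_D\chi_0\,\ee^{-\widehat\kappa y-\widehat\eta z}\Bigr|,\qquad
\widehat\theta_1=\widehat\kappa\widehat\theta_2,\qquad\widehat\eta_1=\widehat\eta\widehat\theta_2,
\end{gather*}
where $\theta_2$ ranges over its values on $\Theta$.

For the reaction parameter, let $O=(1/2,1)\times(b,1-b)^2$. Choose a finite set $\Phi\subset C_c^\infty(O)$ with
\begin{equation}\label{dict}
\inf_{\mathcal P}\max_{\varphi\in\Phi}\Bigl|\int_Ou\varphi\Bigr|>0 .
\end{equation}
Its existence is shown in Section \ref{sec4-2}. Write $[\varphi]=\bar\Delta\bar\delta^2\sum_p\varphi(p)\widetilde X(p)$. Select $\varphi\in\Phi$ with the largest $|[\varphi]|$, and put
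\[
\widehat\theta_0=\frac{-[\partial_t\varphi]-\widehat\theta_2[\partial_y^2\varphi+\partial_z^2\varphi]+\widehat\theta_1[\partial_y\varphi]+\widehat\eta_1[\partial_z\varphi]}{[\varphi]} .
\]
An estimator is given an arbitrary value when its formula is undefined.

\begin{thm}\label{th2}
Assume [B]. Use Scheme I with $\alpha\in(0,2)$, or Scheme II with $\alpha\in(0,3)$. Then the quantizer belongs to $\mathfrak Q_q$, and
\[
\RR\begin{pmatrix}\widehat\theta_1-\theta_1\\ \widehat\eta_1-\eta_1\\ \widehat\theta_2-\theta_2\end{pmatrix}=\OO_\PP(1),\qquad
(\RR\land\epsilon^{-1})(\widehat\theta_0-\theta_0)=\OO_\PP(1)
\]
as $N\to\infty$, uniformly over $\mathcal P$.
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)] Under [B], the minimax rate over $\mathfrak Q_q$ is therefore $\RR$ for $\theta_1$, $\eta_1$ and $\theta_2$, for every $\alpha\in(0,3)$. If also $\epsilon^2\log N=\OO(1)$, the minimax rate for $\theta_0$ is $\RR\land\epsilon^{-1}$.
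\item[(ii)] Statements (a) and (b) of the introduction follow by solving $\RR\gtrsim\sqrt{mN}$ and $\RR\gtrsim\epsilon^{-1}$. The second inequality implies [B] when $\epsilon\to0$.
\item[(iii)] Scheme II needs a precise instrument at fewer points. Scheme I shows that, for $\alpha<2$, an instrument with $q+1$ levels does equally well. We do not know whether this is true for $\alpha\in[2,3)$.
\end{enumerate}
\end{rmk}

\subsection{Lower bound for thresholds that are constant in time}

Ordinary rounding uses the same thresholds at all times. This can lose a further power of $N$.

\begin{thm}\label{th3}
Let $\alpha\in(0,1)$. For quantizers in $\mathfrak Q_q$ such that $\mathcal T_{(t,x)}$ does not depend on $t$, Theorem \ref{th1}-(1) also holds with $\RR$ replaced by
\[
\RR_{\mathrm{fix}}=\bigl\{qm\,(\epsilon N^{1-\alpha/2}+\log N)\bigr\}^{1/2}.
\]
\end{thm}

\begin{rmk}
Put $\beta=q\epsilon N^{-\alpha/2}$, and suppose that $\beta\to0$ and $\epsilon N^{1-\alpha/2}\ge\log N$. Then
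\[
\RR^2\asymp mN\beta^{4/(4+\alpha)},\qquad\RR_{\mathrm{fix}}^2\asymp mN\beta .
\]
In this regime, no thresholds that are constant in time reach the rate $\RR$. We do not claim that $\RR_{\mathrm{fix}}$ is attainable.
\end{rmk}

\section{An example}\label{sec3}

Take $\alpha=1/2$, as in the simulations of \cite{TKU}. Let $q=1$ and $\epsilon=N^{-\gamma}$ with $0<\gamma<2$. Then [B] holds and $\RR\asymp N^{4(2-\gamma)/9}$. The minimax rates from one bit per observation are as follows.
\begin{center}
\begin{tabular}{lccccc}\hline
$\gamma$ & $1/4$ & $1/2$ & $8/13$ & $1$ & $3/2$\\ \hline
$\theta_1,\eta_1,\theta_2$ & $N^{7/9}$ & $N^{2/3}$ & $N^{8/13}$ & $N^{4/9}$ & $N^{2/9}$\rule{0pt}{13pt}\\
$\theta_0$ & $N^{1/4}$ & $N^{1/2}$ & $N^{8/13}$ & $N^{4/9}$ & $N^{2/9}$\\ \hline
\end{tabular}
\end{center}
The reaction parameter is estimated best at the noise level $\epsilon=N^{-8/13}$. For $\gamma=1/2$, thresholds that are constant in time give at most the rate $N^{5/8}$ for $\theta_2$, against $N^{2/3}$ for Scheme I.

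\section{Proofs}\label{sec4}

The constants in $\lesssim$, $\asymp$ and $\OO(\cdot)$ are uniform over $\mathcal P$ and do not depend on $N$, $m$, $q$, $\epsilon$ or the quantizer. We write $\|\cdot\|_r$ for the norm of $L^r(\PP)$ and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert--Schmidt norm. Three elementary facts are used throughout.
\begin{enumerate}
\item We have $\lambda_l\asymp\mu_l\asymp|l|^2$, and derivatives of $e_l$ of order $k$ are $\OO(|l|^k)$. Hence every derivative of $u$ is bounded on $[1/2,1]\times D$.
\item The processes $\zeta_l$ are independent, and
\begin{equation}\label{ou}
\EE[\zeta_l(t)\zeta_l(t')]=\frac{\ee^{-\lambda_l|t-t'|}-\ee^{-\lambda_l(t+t')}}{2\lambda_l},\qquad
\|\zeta_l(t)-\zeta_l(t')\|_2^2\lesssim|t-t'|\land|l|^{-2}.
\end{equation}
\item For fixed $0<\beta<\gamma$ and all $w\in(0,2]$,
\begin{equation}\label{sum}
\sum_l|l|^{-2-\beta}(1\land w|l|)^\gamma\lesssim w^\beta .
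\end{equation}
\end{enumerate}

\subsection{Proof of Theorem \ref{th1}}\label{sec4-1}

The argument rests on the next inequality, which is proved at the end of the subsection.

\begin{prop}\label{prop1}
Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Let $a_1,\dots,a_k\in\mathbb R^d\setminus\{0\}$ and $\tau_1,\dots,\tau_k\in\mathbb R$. The Fisher information about $s$, at $s=0$, of the observation $(\mathbf 1\{\ee^sa_j\cdot g\ge\tau_j\})_{j\le k}$ is at most
\[
56\,\EE\biggl[\inf_E\biggl\{\dim E+\sum_{j=1}^k1\land\frac{\dist(a_j,E)^2}{(a_j\cdot g-\tau_j)^2}\biggr\}\biggr],
\]
where $E$ runs over the linear subspaces of $\mathbb R^d$.
\end{prop}

\begin{proof}[Proof of (1)]
\textit{Step 1: a submodel.} Choose an interior point of $\Theta$ with $\kappa\eta\ne0$. Keep $\kappa$, $\eta$, $\lambda_{1,1}$ and $\mu_0$ fixed, and let $\theta_2$ vary in a short interval. Each of $\theta_0,\theta_1,\eta_1$ is then an affine function of $\theta_2$ with nonzero slope. Let $X_0=c\,e_{1,1}$, where $c$ is uniform on $[1,2]$ and independent of the noise and of the quantizer. Given $c$, the mean
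\[
u(p)=c\,u_1(p),\qquad u_1(t,x)=\ee^{-\lambda_{1,1}t}e_{1,1}(x),
\]
does not depend on $\theta_2$. Since $b>0$, we have $u_1\gtrsim1$ on $P$. A dot will denote differentiation in $\theta_2$. Note that
\[
0\le\dot\lambda_l=\pi^2(|l|^2-2)\le\lambda_l/\theta_2 .
\]

\textit{Step 2: the derivative of the covariance.} Let $k_{l,t}(s)=\ee^{-\lambda_l(t-s)}\mathbf 1\{s\le t\}$, so that $\EE[\zeta_l(t)\zeta_l(t')]=(k_{l,t},k_{l,t'})$ in $L^2(0,1)$. Let $M_l$ be the operator on $L^2(0,1)$ with kernel $\ee^{-\lambda_l|s-s'|}$. It satisfies
\[
0\le M_l\le2/\lambda_l,\qquad\|M_l\|_{\mathrm{HS}}^2\le1/\lambda_l .
\]
From $\partial_{\lambda_l}k_{l,t}(s)=-\int_s^1\ee^{-\lambda_l(s'-s)}k_{l,t}(s')\,\dd s'$ we get
\begin{equation}\label{deriv}
\partial_{\lambda_l}(k_{l,t},k_{l,t'})=-(k_{l,t},M_lk_{l,t'}).
\end{equation}
Let $o$ be a stationary centred process with covariance $\ee^{-\lambda_l|s-s'|}$, and put $v(t)=\int_0^1k_{l,t}(s)o(s)\,\dd s$. The covariance of $v$ is $(k_{l,t},M_lk_{l,t'})$. Also $\|v(t)\|_2\le1/\lambda_l$, and $v'=o-\lambda_lv$ gives $\|v'(t)\|_2\le2$. Therefore
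\begin{equation}\label{lip}
\|M_l^{1/2}k_{l,t}\|\le\lambda_l^{-1},\qquad\|M_l^{1/2}(k_{l,t}-k_{l,t'})\|\le2|t-t'| .
\end{equation}
In $\mathcal H=\bigoplus_lL^2(0,1)$, define for $p=(t,x)$
\[
\mathbf k_p=\bigl(\epsilon\mu_l^{-\alpha/2}e_l(x)k_{l,t}\bigr)_l,\qquad
a_p=\Bigl(\bigoplus_l(\theta_2\dot\lambda_lM_l/2)^{1/2}\Bigr)\mathbf k_p .
\]
Given $c$, the covariance matrix $\Sigma$ of $(X(p))_{p\in P}$ is the Gram matrix of the $\mathbf k_p$. It is nonsingular, because the $k_{l,t}$ with distinct $t>0$ are linearly independent and finite combinations of the $e_l$ interpolate arbitrary values at finitely many sites in $D$. Let $\Sigma_1$ be the Gram matrix of the $a_p$. By \eqref{deriv} and $\theta_2\dot\lambda_lM_l/2\le1$,
\begin{equation}\label{order}
0\le\Sigma_1\le\Sigma,\qquad\dot\Sigma=-2\Sigma_1/\theta_2 .
\end{equation}

\textit{Step 3: reduction to a scale parameter.} Fix $c$, the thresholds and $\theta_2$. Let $\mathcal F$ be the Fisher information of the bits about $\theta_2$. By \eqref{order} we can write, in law,
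\[
X(p)=X'(p)+a_p\cdot g,\qquad p\in P.
\]
Here $g$ is standard Gaussian in the span of the $a_p$, and $X'\sim N(u,\Sigma-\Sigma_1)$ is independent of $g$. The covariance of $X'(p)+\ee^sa_p\cdot g$ has derivative $2\Sigma_1=-\theta_2\dot\Sigma$ at $s=0$. The probability of each bit pattern is a smooth function of the covariance near $\Sigma$. Hence $\theta_2^2\mathcal F$ is the Fisher information about $s$ in this family.

Disclosing $X'$ does not decrease the information. We apply Proposition \ref{prop1} conditionally on $X'$, with thresholds $\tau-X'(p)$, omitting any $p$ with $a_p=0$. This gives
\begin{equation}\label{key}
\mathcal F\lesssim\EE\biggl[\inf_E\biggl\{\dim E+\sum_{p\in P}\sum_{\tau\in\mathcal T_p}1\land\frac{\dist(a_p,E)^2}{(X(p)-\tau)^2}\biggr\}\biggr].
\end{equation}
Here $E$ may be any finite-dimensional subspace of $\mathcal H$, since projecting it onto the span of the $a_p$ increases neither its dimension nor the distances.

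\textit{Step 4: choice of the subspace.} The span of all the $a_p$ gives $\mathcal F\lesssim n$. For a second choice, take a number $\Lambda\ge1$ and put $d_l=|l|\Lambda^{-3}$. Let $E$ be spanned by the vectors $M_l^{1/2}k_{l,t}$, placed in the $l$th component of $\mathcal H$, with $|l|\le\Lambda$ and $t\in d_l\mathbb Z\cap[0,1]$. Then $\dim E\lesssim\sum_{|l|\le\Lambda}\Lambda^3/|l|\lesssim\Lambda^4$. By \eqref{lip} and $\alpha<3$,
\[
\dist(a_p,E)^2\lesssim\epsilon^2\sum_{|l|\le\Lambda}|l|^{2-2\alpha}d_l^2+\epsilon^2\sum_{|l|>\Lambda}|l|^{-2-2\alpha}\lesssim\epsilon^2\Lambda^{-2\alpha}.
\]
We now average over $c$ and the thresholds. Given $Z$ and the thresholds, $X(p)=c\,u_1(p)+\epsilon Z(p)$ has a bounded density. Moreover $\int_{\mathbb R}1\land(s^2/v^2)\,\dd v=4s$ for $s\ge0$. The average $\overline{\mathcal F}$ of $\mathcal F$ therefore satisfies
\[
\overline{\mathcal F}\lesssim n\land\bigl(\Lambda^4+qn\,\epsilon\Lambda^{-\alpha}\bigr).
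\]
With $\Lambda=(1\lor qn\epsilon)^{1/(4+\alpha)}$ we obtain $\overline{\mathcal F}\lesssim\RR^2$, uniformly in $\theta_2$.

\textit{Step 5: two hypotheses.} The quantity $\overline{\mathcal F}$ is the Fisher information of the joint law of $c$, the thresholds and the bits. The total variation distance between two of these laws is at most $\frac12\int\overline{\mathcal F}^{1/2}\,\dd\theta_2$, integrated between the two values of $\theta_2$. It is at most $1/2$ if the values differ by a small multiple of $\RR^{-1}$. The two error probabilities of any test then add up to at least $1/2$. By Step 1, the two values of $\vartheta$ differ by at least $2c_*\RR^{-1}$ for some $c_*>0$. Applying this to the test that chooses the value nearer to $\widehat\vartheta$ proves (1).
\end{proof}

\begin{proof}[Proof of (2)]
Let $X_0=e_{1,1}$, vary $\theta_0$ alone, and disclose the exact values $(X(p))_{p\in P}$. The derivative of the mean is $t\ee^{-\lambda_{1,1}t}e_{1,1}(x)=(\mathbf k_p,f)$, where the only nonzero component of $f\in\mathcal H$ is $f_{1,1}(s)=\epsilon^{-1}\mu_{1,1}^{\alpha/2}\ee^{-\lambda_{1,1}s}$. By \eqref{deriv}, the derivative of the covariance is $(\mathbf k_p,M\mathbf k_{p'})$ with $M=\bigoplus_lM_l$. Let $\Pi_0$ be the projection onto the span of the $\mathbf k_p$, which has rank $n$. The Gaussian Fisher information equals
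\[
\|\Pi_0f\|^2+\tfrac12\|\Pi_0M\Pi_0\|_{\mathrm{HS}}^2
\le\|f\|^2+\sum_{|l|\le n}\|M_l\|_{\mathrm{HS}}^2+n\sup_{|l|>n}\|M_l\|^2\lesssim\epsilon^{-2}+\log N .
\]
The conclusion follows as in Step 5.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop1}}

Let $\gamma_d$ be the standard Gaussian measure. For a vector field $F$ on $\mathbb R^d$, put $\partial^*F(x)=x\cdot F(x)-\operatorname{div}F(x)$. If $F$ is smooth and its derivatives grow at most polynomially, integration by parts gives
\begin{equation}\label{ibp}
\EE[\partial^*F(g)]=0,\qquad\EE[(\partial^*F(g))^2]=\EE|F(g)|^2+\EE\tr\bigl(DF(g)^2\bigr),
\end{equation}
where $DF$ is the Jacobian matrix; see \cite[Section 1.3]{Nu}. The hyperplanes $a_j\cdot x=\tau_j$ cut $\mathbb R^d$ into finitely many open cells $C$. Since $\partial^*\mathrm{id}(x)=|x|^2-d$ is the score of $\ee^sg$, the information to be bounded is
\[
\mathcal F_0=\sum_C\frac1{\gamma_d(C)}\Bigl(\int_C\partial^*\mathrm{id}\,\dd\gamma_d\Bigr)^2 .
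\]

For $\beta>0$, let $\ell(v)=(v^2+\beta^2)^{-1}$, and note that $|\ell'|\le2\ell^{3/2}$. Write $\ell_j$ and $\ell_j'$ for the values of $\ell$ and $\ell'$ at $a_j\cdot x-\tau_j$. With $I_d$ the identity matrix, define
\[
G=\sum_j\ell_ja_ja_j^\TT,\qquad B=(I_d+G)^{-1},\qquad\Pi=I_d-B,\qquad F(x)=\Pi(x)x .
\]
The three matrices commute. We have $0\le\Pi\le I_d$, $\Pi\le G$ and $BGB\le\Pi$. In particular,
\begin{equation}\label{bgb}
\sum_j\ell_j\,(a_j\cdot Bx)^2\le x\cdot\Pi x\le|x|^2 .
\end{equation}

On the $j$th hyperplane $\ell_j=\beta^{-2}$, so \eqref{bgb} gives $|a_j\cdot Bx|\le\beta|x|$ there. The flux of $x-F(x)=Bx$ through the faces of a cell, weighted by the Gaussian density, thus tends to zero with $\beta$. By the divergence theorem, $\int_C\partial^*(\mathrm{id}-F)\,\dd\gamma_d\to0$ for every cell. The Schwarz inequality now yields
\begin{equation}\label{liminf}
\mathcal F_0\le\liminf_{\beta\to0}\EE[(\partial^*F(g))^2].
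\end{equation}

Differentiating $F(x)=x-B(x)x$, we find
\[
DF=\Pi+B\sum_jc_j\ell_ja_ja_j^\TT,\qquad c_j=\frac{\ell_j'}{\ell_j}\,a_j\cdot Bx .
\]
By \eqref{bgb}, the vector $\mathbf c=(c_j)_j$ satisfies $|\mathbf c|^2\le4\,x\cdot\Pi x$. Let $U$ be the $d\times k$ matrix with columns $\ell_j^{1/2}B^{1/2}a_j$, and put $\Gamma=U\operatorname{diag}(\mathbf c)U^\TT$. Then $UU^\TT=\Pi$ and
\[
DF=B^{1/2}(\Pi+\Gamma)B^{-1/2}.
\]
So $DF$ is similar to the symmetric matrix $\Pi+\Gamma$. Since $\|U\|\le1$ and $\|U^\TT U\|_{\mathrm{HS}}^2=\tr\Pi^2\le\tr\Pi$,
\[
\|\Gamma\|_{\mathrm{HS}}\le|\mathbf c|,\qquad|\tr\Gamma|\le|\mathbf c|\,(\tr\Pi)^{1/2}.
\]
The first bound is a version of the strong self-concordance of the logarithmic barrier in Laddha et al.\ \cite{LLV}.

Put $S=\EE[g\cdot\Pi(g)g]$ and $T=\EE\tr\Pi(g)$. The first identity in \eqref{ibp} gives $S=T+\EE\tr\Gamma\le T+2\sqrt{ST}$. Hence $S\le(1+\sqrt2)^2T\le6T$. The second identity gives
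\[
\EE[(\partial^*F(g))^2]=\EE|\Pi g|^2+\EE\|\Pi+\Gamma\|_{\mathrm{HS}}^2\le S+2T+8S\le56\,T .
\]

It remains to bound $\tr\Pi(x)$ for $x$ outside the hyperplanes. Given a subspace $E$, enlarge it to $E'$ by adding every $a_j$ with $\dist(a_j,E)\ge|a_j\cdot x-\tau_j|$. Compute the trace in an orthonormal basis adapted to $E'$, using $\Pi\le I_d$ on $E'$ and $\Pi\le G$ on its orthogonal complement. Then
\[
\tr\Pi\le\dim E'+\sum_j\ell_j\dist(a_j,E')^2\le\dim E+\sum_j1\land\frac{\dist(a_j,E)^2}{(a_j\cdot x-\tau_j)^2}.
\]
This bound does not depend on $\beta$, so \eqref{liminf} completes the proof. \qed

\subsection{Proof of Theorem \ref{th2}}\label{sec4-2}

Both schemes use at most $qn$ thresholds. Put $\sigma=\epsilon\rho^\alpha$. The choices of $K$ and $R$ give
\begin{equation}\label{scales}
R^{-K}\lesssim\sigma\rho^2,\qquad\frac{R^4}{qn}\lesssim\sigma .
\end{equation}

By \eqref{ou}, $\|Z(p)-Z(p')\|_2^2\lesssim|p-p'|^{(\alpha\land1)/2}$. Since $Z$ is Gaussian, Kolmogorov's continuity theorem gives $\EE\sup|Z|\lesssim1$. Thus $\epsilon\sup|Z|<1$ with probability tending to one, uniformly over $\mathcal P$. On this event $|X(p)|<H$ for $t\ge1/2$, and the number of thresholds not exceeding $X(p)$ is $\lfloor(X(p)+H)/h+U_p\rfloor$. It therefore suffices to prove the theorem with the count in $Y(p)$ replaced by this integer part. After this replacement,
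\begin{equation}\label{unif}
Y(p)=X(p)+hV_p,
\end{equation}
where the $V_p$ are independent, uniform on $(-1/2,1/2]$ and independent of $X$. We work with \eqref{unif} from now on.

\begin{prop}\label{prop2}
There is a $\sigma$-field $\mathcal G\supset\sigma(X)$ such that, given $\mathcal G$, the errors $\xi_p=\widetilde X(p)-X(p)$ are independent and centred. Their conditional variances $v_p$ satisfy $\|v_p\|_2\lesssim\sigma^2L^4$.
\end{prop}

\begin{prop}\label{prop3}
We have $\phi(\theta_2)\asymp1$. For $\chi\in\{\chi_0,\chi_1,\chi_2\}$,
\[
\Bigl\|\mathcal V(\chi)-\phi(\theta_2)\int_D\chi\,\ee^{-\kappa y-\eta z}\Bigr\|_2\lesssim\rho^2 .
\]
\end{prop}

We first deduce the theorem from these propositions. The integrals for $\chi_1$ and $\chi_2$ are $\ee^{-\kappa b'}$ and $\ee^{-\eta b'}$ times the one for $\chi_0$. Hence $\widehat\kappa-\kappa$ and $\widehat\eta-\eta$ are $\OO_\PP(\rho^2)$. By the definition of $\widehat\theta_2$, so is $\phi(\widehat\theta_2)-\phi(\theta_2)$. The function $\theta_2\phi(\theta_2)$ is decreasing, which implies
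\[
|\log\widehat\theta_2-\log\theta_2|\le|\log\phi(\widehat\theta_2)-\log\phi(\theta_2)|=\OO_\PP(\rho^2).
\]
As $\rho^2\asymp\RR^{-1}$, the first assertion follows.

Next we justify \eqref{dict}. Identify $X_0$ with its coefficients $(\langle X_0,e_l\rangle)_l$, and give $\ell^2$ the weak topology. Then $\mathcal P$ is compact, and $\int_Ou\varphi$ is continuous on it for each $\varphi\in C_c^\infty(O)$. For $t>0$, the function $u(t,\cdot)$ is real analytic and not identically zero. So at each point of $\mathcal P$ some $\varphi$ has $\int_Ou\varphi\ne0$. A finite subcover gives $\Phi$.

Fix $\varphi\in C_c^\infty(O)$. By the Poisson summation formula, the Riemann sum of $u\varphi$ differs from its integral by $\OO(\bar\delta^K)$. The field $\epsilon Z$ contributes $\OO(\epsilon)$ to $[\varphi]$ in $L^2(\PP)$. By Proposition \ref{prop2}, the errors $\xi_p$ contribute $\OO(\sigma L^2\bar\delta^2)=\OO(\sigma\rho^2)$. In view of \eqref{scales}, $[\varphi]=\int_Ou\varphi+\OO_\PP(\epsilon)$. The same holds for the derivatives of $\varphi$. Since $u$ solves \eqref{spde} without noise,
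\[
\theta_0\int_Ou\varphi=\int_Ou\bigl\{-\partial_t\varphi-\theta_2(\partial_y^2+\partial_z^2)\varphi+\theta_1\partial_y\varphi+\eta_1\partial_z\varphi\bigr\}.
\]
Together with \eqref{dict} and the finiteness of $\Phi$, this gives $\widehat\theta_0-\theta_0=\OO_\PP(\epsilon+\rho^2)$. All the bounds are uniform over $\mathcal P$. \qed

\subsubsection{Proof of Proposition \ref{prop2}}

In Scheme II we have $h\asymp R^4/(qn)\lesssim\sigma$ by \eqref{scales}. The claim then follows from \eqref{unif} with $\mathcal G=\sigma(X)$. For Scheme I we need two properties of the smoother \eqref{smoother}.

\begin{lem}\label{lem1}
Let $\alpha\in(0,2)$, and write $\mathcal S_rf(p)=\sum_{p'\in P_r}\mathcal S_r(p,p')f(p')$. Uniformly in $r$ and in $p\in P$ with $t\ge1/2$,
\[
\sum_{p'}\mathcal S_r(p,p')^2\lesssim\frac{R^4}n,\qquad\|\mathcal S_rX(p)-X(p)\|_2\lesssim\epsilon R_r^{-\alpha}+R_r^{-K}.
\]
\end{lem}

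\begin{proof}
If $c_0$ is small, the normalized Gram matrix of each least squares fit is close to a fixed positive definite matrix. The smoother with spacing $d$ and bandwidth $w$ therefore has $\OO(w/d)$ nonzero weights, each of size $\OO(d/w)$. It reproduces polynomials of degree less than $K$. The spatial mesh of $P_r$ is $2^r\delta\le c_0/R_r$, so all the $S_k$ are well defined.

The weights of $T_k$ have squared $\ell^2$ norm $\OO(\Delta/\omega_k)$, also when $T_k$ is the identity. Hence
\[
\Bigl(\sum_{p'}\mathcal S_r(p,p')^2\Bigr)^{1/2}\lesssim\sum_k\Bigl(\frac\Delta{\omega_k}\Bigr)^{1/2}2^{k+r}\delta
=2^r\delta\Delta^{1/2}R_r^2\sum_k\Bigl(\frac{2^k}{R_r}\Bigr)^{1-\alpha/2}\lesssim\frac{R^2}{\sqrt n}.
\]

For the second bound, write
\[
X-\mathcal S_rX=(1-S_{J-r})X+\sum_{k=0}^{J-r}(1-T_k)(S_k-S_{k-1})X .
\]
By Taylor's formula, the mean $u$ contributes $\OO(R_r^{-K}+\sum_k\omega_k^K)=\OO(R_r^{-K})$. Likewise $|(1-S_k)e_l|\lesssim(1\land2^{-k}|l|)^K$ for $k\ge-1$. By \eqref{sum}, $\|(1-S_{J-r})Z(p)\|_2\lesssim R_r^{-\alpha}$.

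Since $0<\alpha<2$, we can choose $\beta$ with $2\alpha/(2+\alpha)<\beta<1\land\alpha$. By \eqref{ou},
\[
\|(1-T_k)\zeta_l(t)\|_2^2\lesssim\omega_k\land|l|^{-2}\le\omega_k^\beta|l|^{2\beta-2}.
\]
Using \eqref{sum} again,
\[
\|(1-T_k)(S_k-S_{k-1})Z(p)\|_2^2\lesssim\omega_k^\beta\,2^{-2k(\alpha-\beta)}=R_r^{-2\alpha}\Bigl(\frac{2^k}{R_r}\Bigr)^{(2+\alpha)\beta-2\alpha}.
\]
The last exponent is positive, so the square roots sum to $\OO(R_r^{-\alpha})$.
\end{proof}

If $V$ is uniform on $(-1/2,1/2]$ and $s\in\mathbb R$, then $\lfloor s+V+1/2\rfloor$ has mean $s$ and variance $\{s\}(1-\{s\})\le|s|$, where $\{s\}$ is the fractional part. Let $\mathcal G_r$ be generated by $X$ and the $V_p$ with $p\notin P_r$. The pilot $\widehat a_{r+1}$ is $\mathcal G_r$-measurable. By \eqref{recentre} and \eqref{unif}, the variables $Y(p;\widehat a_{r+1}(p))$, $p\in P_r$, are independent given $\mathcal G_r$. Their conditional means are $X(p)$, and their conditional variances are at most $h|X(p)-\widehat a_{r+1}(p)|$.

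Let $s_r=\sigma^{-1}\max_p\|\widehat a_r(p)-X(p)\|_2$, the maximum being over $p\in P$ with $t\ge1/2$. Lemma \ref{lem1} gives
\[
\sigma^2s_r^2\lesssim\epsilon^2R_r^{-2\alpha}+R_r^{-2K}+\frac{hR^4}n\,\sigma s_{r+1}.
\]
Recall that $h=2H/q$ and $R_r=2^{-r}R$. By \eqref{scales}, there is a constant $C$ with
\[
s_r\le C\bigl(2^{Kr}+s_{r+1}^{1/2}\bigr)\quad(2\le r\le J),\qquad s_{J+1}\le C2^{K(J+1)}.
\]
Choose $C'$ with $C(1+\sqrt{C'})\le C'$. Downward induction gives $s_r\le C'2^{Kr}$, and so $s_2\lesssim1$. With $\mathcal G=\mathcal G_1$, we conclude that
\[
\|v_p\|_2\le h\sigma s_2\lesssim\sigma^2n/R^4\asymp\sigma^2L^4 .
\]
This proves the proposition. \qed

\subsubsection{Proof of Proposition \ref{prop3}}

Put $\nu_l=1\land\rho|l|$ and $\langle\omega\rangle=1+\dist(\omega,\pi\bar\delta^{-1}\mathbb Z)$. Since $L$ is even, $\sin(\rho\omega/2)$ vanishes on $\pi\bar\delta^{-1}\mathbb Z$. The second factor of $\Psi$ is an average of exponentials with frequencies at most $\rho$. Thus, for real $\omega$, bounded real $a$ and $k=0,1,2$,
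\begin{equation}\label{symbol}
|\Psi^{(k)}(\omega+\ii a)|\lesssim\rho^k(1\land\rho\langle\omega\rangle)^{2K-k}.
\end{equation}
With \eqref{sum}, this gives $\phi\lesssim1$. The terms with $\pi\rho l_1,\pi\rho l_2\in[1,2]$ give $\phi\gtrsim1$. We first study the statistic $\mathcal V^Z(\chi)$ obtained by replacing $\widetilde X$ with $\epsilon Z$.

\medskip
\textit{Step 1: the expectation of $\mathcal V^Z$.} The function $\mathcal De_l$ is the product of
\begin{equation}\label{filtered}
g_{l_1}(y)=\sqrt2\,\ee^{-\kappa y/2}\operatorname{Im}\bigl\{\ee^{\ii\pi l_1y}\Psi(\pi l_1+\ii\kappa/2)\bigr\}
\end{equation}
and the analogous function of $z$. In particular $|\mathcal De_l|\lesssim\nu_l^{2K}$, and $\|\mathcal D_iZ(x)\|_2\lesssim\rho^\alpha$ by \eqref{sum}. Let $f$ be $f_0$ or its translate, and abbreviate $\Psi_*=\Psi(\pi l_1+\ii\kappa/2)$. Then
\[
\bar\delta\sum_yf(y)g_{l_1}(y)^2=|\Psi_*|^2\,\bar\delta\sum_yf(y)\ee^{-\kappa y}-\operatorname{Re}\Bigl\{\Psi_*^2\,\bar\delta\sum_yf(y)\ee^{-\kappa y+2\pi\ii l_1y}\Bigr\}.
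\]
By Poisson summation, the first Riemann sum on the right is $\int f\ee^{-\kappa y}+\OO(\rho^2)$, and the second is $\OO(\langle\pi l_1\rangle^{-2})$. The function $a\mapsto|\Psi(\omega+\ii a)|^2=\Psi(\omega+\ii a)\Psi(\omega-\ii a)$ is even, so its expansion at $a=0$ has no linear term. By \eqref{symbol}, the last display therefore equals $\Psi(\pi l_1)^2\int f\ee^{-\kappa y}+\OO(\rho^2\nu_l^{4K-2})$. Multiplying by the factor in $z$, we obtain
\[
\bar\delta^2\sum_x\chi(x)(\mathcal De_l(x))^2=\Psi(\pi l_1)^2\Psi(\pi l_2)^2\int_D\chi\,\ee^{-\kappa y-\eta z}+\OO(\rho^2\nu_l^{4K}).
\]
For $t\in B_i$ and $t'\in B_{i+1}$ we have $t+t'\ge1$ and $0<t'-t\lesssim\rho^2$. By \eqref{ou},
\[
\mu_l^{-\alpha}\EE[\zeta_l(t)\zeta_l(t')]=\frac{\ee^{-\theta_2\pi^2|l|^2(t'-t)}}{2\theta_2(\pi|l|)^{2+2\alpha}}+\OO\bigl(|l|^{-2-2\alpha}(\rho^2+|l|^{-2})\bigr).
\]
Multiply the last two displays, average over $t$, $t'$ and $i$, and sum over $l$ using \eqref{sum}. The result is
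\[
\EE[\mathcal V^Z(\chi)]=\phi(\theta_2)\int_D\chi\,\ee^{-\kappa y-\eta z}+\OO(\rho^2).
\]

\textit{Step 2: the variance of $\mathcal V^Z$.} Consider arrays $f=(f_i(x))$ indexed by $i\le I+1$ and the sites in the support of $\chi$, with inner product $(f,f')=I^{-1}\bar\delta^2\sum_{i,x}f_i(x)f_i'(x)$. Let $\mathcal C$ be the covariance operator of the array $\Xi=(\mathcal D_iZ(x))$. Then $\tr\mathcal C\lesssim\rho^{2\alpha}$. We claim that
\begin{equation}\label{opnorm}
\|\mathcal C\|\lesssim\rho^{4+2\alpha}.
\end{equation}

By \eqref{ou}, the covariance matrix of the block averages of $\zeta_l$ has absolute row sums $\OO(|l|^{-2}\nu_l^{-2})$. For $k\in\mathbb Z^2$, let
\[
\tilde f_i(k)=\bar\delta^2\sum_xf_i(x)\ee^{-(\kappa y+\eta z)/2}\ee^{\ii\pi k\cdot x}.
\]
Using \eqref{filtered}, \eqref{symbol} and $4K-2\ge2+2\alpha$, we find
\begin{align*}
\operatorname{Var}(f,\Xi)&\lesssim I^{-2}\sum_i\sum_{l}|l|^{-2-2\alpha}\nu_l^{4K-2}\sum_{\pm,\pm}|\tilde f_i(\pm l_1,\pm l_2)|^2\\
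&\lesssim I^{-2}\sum_i\sum_{k\ne0}(\rho\land|k|^{-1})^{2+2\alpha}|\tilde f_i(k)|^2 .
\end{align*}
The large sieve inequality \cite{Mo} states that, for $\bar\delta$-separated points $y_j\in[0,1]$ and any $n'$ consecutive integers $k$,
\[
\sum_k\Bigl|\sum_jc_j\ee^{\ii\pi ky_j}\Bigr|^2\le(n'+2/\bar\delta)\sum_j|c_j|^2 .
\]
Applied in both variables, it bounds the sum of $|\tilde f_i(k)|^2$ over any square of side $\lceil1/\bar\delta\rceil$ by a multiple of $\bar\delta^2\sum_xf_i(x)^2$. Tile $\mathbb Z^2$ with such squares. The maxima of $(\rho\land|k|^{-1})^{2+2\alpha}$ over the squares add up to $\OO(\rho^{2+2\alpha})$, because $\bar\delta\le\rho$. Hence $\operatorname{Var}(f,\Xi)\lesssim I^{-1}\rho^{2+2\alpha}(f,f)$, which is \eqref{opnorm}.

Now $\rho^{2\alpha}\mathcal V^Z(\chi)=(\Xi,\mathcal M\Xi)$ for a symmetric operator $\mathcal M$ with $\|\mathcal M\|\lesssim1$. Since $\Xi$ is Gaussian,
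\[
\operatorname{Var}\mathcal V^Z(\chi)\le2\rho^{-4\alpha}\|\mathcal M\|^2\,\|\mathcal C\|\tr\mathcal C\lesssim\rho^4 .
\]

\textit{Step 3: the mean field and the errors.} By \eqref{scales}, $|\mathcal D_iu|\lesssim\rho^{2K}\lesssim\sigma\rho^2$. Replacing $\epsilon Z$ by $X$ therefore changes the statistic by $\OO(\rho^2)$ in $L^2(\PP)$. It also follows that $\|\mathcal D_iX(x)\|_4\lesssim\sigma$.

Replacing $X$ by $\widetilde X=X+\xi$ adds
\[
\sigma^{-2}\Bigl(\sum_pA_p\xi_p+\sum_{p,p'}A_{pp'}\xi_p\xi_{p'}\Bigr),
\]
where the $A_p$ depend only on $X$ and the $A_{pp'}$ are deterministic. There are $\OO(L^4\rho^{-4})$ points $p$. Each enters $\OO(L^2)$ of the averages $\mathcal D_i\widetilde X(x)$, with weight $\OO(L^{-4})$. Also $I^{-1}\bar\delta^2\asymp\rho^4L^{-2}$. Hence
\[
\|A_p\|_4\lesssim\sigma\rho^4L^{-4},\qquad|A_{pp'}|\lesssim\rho^4L^{-8}.
\]
For each $p$, the coefficient $A_{pp'}$ is nonzero for $\OO(L^4)$ points $p'$, all in the next time block. In particular there are no diagonal terms. By Proposition \ref{prop2}, the terms are orthogonal given $\mathcal G$, and the second moment of the bracket is
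\[
\sum_p\EE[A_p^2v_p]+\sum_{p,p'}A_{pp'}^2\EE[v_pv_{p'}]\lesssim\sigma^4\rho^4 .
\]
Combining the three steps proves the proposition. \qed

\subsection{Proof of Theorem \ref{th3}}

We use the submodel of Section \ref{sec4-1}. By Step 5 there, it is enough to show that $\overline{\mathcal F}\lesssim\RR_{\mathrm{fix}}^2$. The infimum in \eqref{key} is inside the expectation, so we may let $E$ depend on $X$.

Let $p=(t,x)$ and $p'=(t',x)$ have the same site. Since $\alpha<1$, \eqref{ou} and \eqref{order} give
\begin{equation}\label{holder}
\|a_p-a_{p'}\|^2\le\epsilon^2\|Z(p)-Z(p')\|_2^2\lesssim\epsilon^2|t-t'|^\alpha .
\end{equation}
For $0\le k\le\lceil\log_2N\rceil$, divide the $N$ observation times into consecutive blocks of $2^k$ times, the last block possibly being shorter. These blocks form a binary tree with $\OO(N2^{-k})$ blocks at level $k$. For a block $B$ at level $k$, let $t_B$ be its first time, and put
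\[
s_B=2^{k/2}\epsilon(2^k\Delta)^{\alpha/2}.
\]

There are $\OO(qm)$ pairs $(x,\tau)$ formed by a site and one of its thresholds. For such a pair, let $d_B=\min_{t\in B}|X(t,x)-\tau|$, and call $B$ active if $d_B\le s_B$. Let $E$ be spanned, over all pairs, by the vectors $a_{(t_B,x)}$ for which $B$ is the root or a child of an active block.

Fix a pair and a time $t$, and follow the blocks containing $t$ downwards from the root. If all are active, then $a_{(t,x)}\in E$. Otherwise there is a first inactive block $B$. In that case $a_{(t_B,x)}\in E$, and by \eqref{holder} the times in $B$ together contribute $\OO(s_B^2/d_B^2)$ to the sum in \eqref{key}. Each active block adds at most two to $\dim E$. The expression in braces in \eqref{key} is therefore at most a constant times
\begin{equation}\label{tree}
\sum_{(x,\tau)}\Bigl(1+\sum_B1\land\frac{s_B^2}{d_B^2}\Bigr).
\end{equation}

For $B$ at level $k$ we have $d_B\ge|X(t_B,x)-\tau|-o_B$, where
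\[
o_B=C2^k\Delta+\epsilon\max_{t\in B}|Z(t,x)-Z(t_B,x)|
\]
and $C$ bounds $2|\partial_tu_1|$. The variable $o_B$ does not depend on $c$. Bounding the maximum by the $\ell^2$ norm and using \eqref{holder}, we get $\EE[o_B]\lesssim2^k\Delta+s_B$. Given $Z$ and the thresholds, $X(t_B,x)$ has a bounded density. Hence
\[
\EE\Bigl[1\land\frac{s_B^2}{d_B^2}\Bigr]\lesssim\EE[o_B]+s_B\lesssim2^k\Delta+s_B .
\]
Inserting this into \eqref{tree} and using $\alpha<1$, we conclude that
\[
\overline{\mathcal F}\lesssim qm\sum_{k=0}^{\lceil\log_2N\rceil}\bigl(1+\epsilon N^{1-\alpha/2}\,2^{-k(1-\alpha)/2}\bigr)\lesssim\RR_{\mathrm{fix}}^2 .
\]
This completes the proof. \qed

\end{document}
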